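# REGRESSION SPLINES WITH KNOTS AT THE SAMPLE QUANTILES

Claude

*Autonomous unpublished manuscript*

Least squares splines in one variable are studied when the knots are sample quantiles that cut $n$ observations into $k$ equal groups. For a design density bounded above and below on an interval, two observations per knot give the usual risk bound for natural splines of every odd degree $v\ge3$, while one per knot gives infinite risk. For ordinary splines of degree $v\ge1$ the exact condition is $n\ge(2v+2)k$.

The choice of $k$ is treated for every design density and every bounded regression function that is not a piecewise polynomial. The errors may be heteroscedastic, with bounded eighth moments and variance bounded away from zero. The criterion of Burman and Chen, applied to clipped fits and minimized over $k$ up to a fixed fraction of $n$, is asymptotically optimal for the integrated loss. Clipping can be omitted when the density is bounded above and below.

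## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $R^2$, with regression function $m(x)=E(Y\mid X=x)$. When $m$ is estimated by a regression spline, the knots are usually placed at sample quantiles, so that no interval between them is short of data. We ask how many such knots a sample can support, and whether their number can be chosen from the data as well as by someone who knows $m$.

Burman and Chen (1989) proposed a selection criterion for heteroscedastic errors. They proved it optimal for equally spaced knots, assuming a design density bounded above and below and a dimension of at most $n^{1-\alpha}$. They stated the same conclusion for quantile knots, but left the details to a later paper. We know of no published proof.

The theorems of Shibata (1981), Li (1987) and Andrews (1991) concern the loss at the design points only. Those of Arlot (2009), Hansen (2014) and Navarro and Saumard (2017) concern the integrated loss, but for nonrandom models.

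For a single fit, the standard theory requires at least $k\log k=o(n)$. See Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and, for quantile knots, Cattaneo, Crump, Farrell and Feng (2024). The general bounds for clipped least squares in Györfi, Kohler, Krzyżak and Walk (2002) also lose a logarithm. With equally spaced knots some such condition is unavoidable, because the largest spacing of a uniform sample is of order $(\log n)/n$.

We show that quantile knots need no logarithm, and we find how many observations per knot they do need. For natural splines the answer is two, whatever the degree. We then prove optimality of the selection rule for $k$ up to a multiple of $n$. If the fit is clipped, nothing is assumed about the design density except that it exists. Unlike Burman and Chen, we treat a single covariate only.

Section 2 describes the estimates and Section 3 states the main results. Section 4 collects the technical lemmas. Section 5 gives an example in which the selected $k$ beats every nonrandom choice by a power of $n$. The results on the risk are proved in Section 6 and those on selection in Section 7.

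## 2. The estimates and the goal

Let $F$ be the law of $X$, let $\varepsilon_i=Y_i-m(X_i)$, and let $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. The first assumption below is always in force. The others are used only where stated.

**(A1)** $F$ has a density $f$, the function $m$ is bounded, and $\bar\sigma^2=\sup\sigma^2<\infty$.

**(A2)** $\inf\sigma^2>0$ and $\sup_xE(\varepsilon^8\mid X=x)<\infty$.

**(A3)** $f$ vanishes outside $[0,1]$, and $0<b\le f\le B$ on $[0,1]$.

For $1\le k\le n$ put $\ell=n/k$. The knots are the order statistics $\zeta_j=X_{(\lfloor j\ell\rfloor)}$, $1\le j<k$. The cells are $I_j=(\zeta_{j-1},\zeta_j]$, with $\zeta_0=-\infty$ and $\zeta_k=\infty$. Under (A3) they are intersected with $[0,1]$. Each cell holds $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$ observations.

Fix a degree $v\ge0$. The *model* is one of the following spaces.

- $\mathcal P_k$, the piecewise polynomials: functions of degree at most $v$ on each cell.
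- $\mathcal S_k$, the splines: members of $\mathcal P_k$ with $v-1$ continuous derivatives.
- $\mathcal N_k$, the natural splines, for $v=2q-1\ge3$: members of $\mathcal S_k$ of degree less than $q$ on $I_1$ and $I_k$.

Each has dimension between $k-1$ and $(v+1)k$.

Let $\hat m_k$ be the least squares fit in the model, $H$ its hat matrix, and $h_i=H_{ii}$. Let $\tilde m_k$ be the fit to the values $m(X_i)$. For a level $A\in(\sup|m|,\infty]$ write $[g]=\max(-A,\min(g,A))$, so that $A=\infty$ means no clipping. The loss and the criterion are

$$L_n(k)=\int([\hat m_k]-m)^2\,dF,\qquad T_n(k)=n^{-1}\sum_i\{Y_i-[\hat m_k](X_i)\}^2(1+2h_i).$$

For $A=\infty$ this is the criterion of Burman and Chen. Let $\hat k$ minimize $T_n$ over $k\le K_n$. Our goal is to bound $EL_n(k)$ and to show that

$$L_n(\hat k)\Big/\min_{k\le K_n}L_n(k)\to_P1.\tag{2.1}$$

*Notation and conventions.* Let $F_J$ be $F$ conditioned on the interval $J$, and put $F_j=F_{I_j}$. Let $N_j$ be the number of observations in $I_j$ that are not knots. Given the knots, the data in different cells are independent, and those $N_j$ points are a sample from $F_j$. We may also write

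$$F(X_{(i)})=(E_1+\dots+E_i)/\Sigma,\qquad \Sigma=E_1+\dots+E_{n+1},\tag{2.2}$$

with independent standard exponentials $E_i$. Thus $F(I_j)=\Gamma_j/\Sigma$, where the $\Gamma_j$ are independent gamma variables with shapes $N_j+1$. The letters $C$ and $c$ denote positive constants, free of $n$ and $k$, which may change from line to line.

## 3. Main results

### 3.1. *The number of observations per knot*

We measure smoothness by

$$\Omega_r(k)=\inf_{g\in C^r[0,1]}\{\sup|m-g|+k^{-r}\sup|g^{(r)}|\}.$$

This is at most $\sup|m|$, and it is $O(k^{-\alpha})$ if $m$ is Hölder of order $\alpha\le r$.

**THEOREM 3.1.** *Assume (A3) and $A=\infty$. Let the model be $\mathcal N_k$, with $v=2q-1\ge3$ and $k>q$.*

(i) *If $n\ge2k$, then $EL_n(k)\le C\{\Omega_q(k)^2+\bar\sigma^2k/n\}$, where $C$ depends only on $v$, $b$ and $B$.*

(ii) *If $n=k\ge5$ and $\inf\sigma^2>0$, then $EL_n(k)=\infty$.*

**THEOREM 3.2.** *Assume (A3) and $A=\infty$. Let the model be $\mathcal S_k$ or $\mathcal P_k$, with $v\ge1$.*

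(i) *If $n\ge(2v+2)k$, then $EL_n(k)\le C\{\Omega_{v+1}(k)^2+\bar\sigma^2k/n\}$, where $C$ depends only on $v$, $b$ and $B$.*

(ii) *If $n<(2v+2)k$ and $\inf\sigma^2>0$, then either the fit fails to be almost surely unique or $EL_n(k)=\infty$.*

**REMARK 3.1.** These are finite sample statements about plain least squares, and no exceptional event is removed. Suppose $m$ is Hölder of order $\alpha$, with $\alpha\le q$ or $\alpha\le v+1$ respectively. Then a suitable $k$ gives risk $O\{(\bar\sigma^2/n)^{2\alpha/(2\alpha+1)}+n^{-2\alpha}\}$, uniformly in $0\le\bar\sigma\le1$.

**REMARK 3.2.** The obstruction in Theorem 3.2(ii) already occurs in an end cell, and the natural boundary conditions remove it. Theorem 3.1 settles every integer ratio $n/k$. We do not settle ratios strictly between 1 and 2.

### 3.2. *Selecting the number of knots*

**THEOREM 3.3.** *Take any of the three models and assume (A2). Suppose that either $A<\infty$, or $A=\infty$ and (A3) holds. Then there is $c_0>0$ such that, if $K_n\to\infty$ and $K_n\le c_0n$, we have for every $\eta>0$*

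$$L_n(\hat k)\le(1+\eta)\min_{k\le K_n}L_n(k)+O_p(1/n).$$

*If in addition $m$ is not $F$-a.e. equal to a piecewise polynomial of degree at most $v$ with finitely many pieces, then (2.1) holds.*

*For $A<\infty$, the constant $c_0$ depends only on $v$, $A$, $\sup|m|$ and the bounds in (A2). For $A=\infty$ it also depends on $b$ and $B$.*

**REMARK 3.3.** With clipping, $f$ may be unbounded, may vanish on arbitrary sets and may have no moments. Singular designs are not covered.

**REMARK 3.4.** Any $K_n\to\infty$ with $K_n=o(n)$ is allowed. Some restriction on $K_n$ is needed, since $T_n$ vanishes for an interpolating fit.

## 4. Some technical results

Let $V(x)$ be the supremum of $s(x)^2$ over all $s$ in the model with $\sum s(X_i)^2\le1$. If the fit is unique, there is a function $w_x$ in the model such that $s(x)=\sum w_x(X_i)s(X_i)$ for every $s$ in the model. Then $\hat m_k(x)=\sum w_x(X_i)Y_i$ and $\sum w_x(X_i)^2=V(x)$, so

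$$(\inf\sigma^2)V(x)\le\operatorname{Var}(\hat m_k(x)\mid X_1,\dots,X_n)\le\bar\sigma^2V(x).\tag{4.1}$$

Put $V_j=\ell\sup_{I_j}V$, and let $R_j$ be the same quantity for the model $\mathcal P_k$. Then $V_j\le R_j$, and $R_j$ depends only on the cell $I_j$ and its design points. As in Mourtada (2022), finiteness of the risk becomes a question about small ball probabilities.

**LEMMA 4.1.** *Assume (A3) and $\ell\ge2v+2$. There is $\delta>0$ such that*

$$P(R_j>t\mid\text{knots})\le(C/t)^{(1+\delta)\max(1,c\ell)}.$$

The next lemma is the heart of Theorem 3.1. With two observations in a cell, $R_j$ is infinite, so the smoothness across the knots must be used.

**LEMMA 4.2.** *In the setting of Theorem 3.1, with $2\le\ell<2v+2$, there is $\delta>0$ such that $P(V_j>t)\le Ct^{-1-\delta}$.*

Group $I_2,\dots,I_{k-1}$ into disjoint blocks of $2v+2$ consecutive cells, ignoring a remainder. Given a constant $C_1$, call a block $J$ *stable* if $\ell\sup_Js^2\le C_1\sum_{X_i\in J}s(X_i)^2$ for all $s$ in the model. Let $G_{ij}$ be the number of stable blocks strictly between $I_i$ and $I_j$.

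**LEMMA 4.3.** *Assume (A3) and that the fit is unique. There is $\theta<1$, depending only on $v$ and $C_1$, such that for $x\in I_j$,*

$$\sum_{X_l\in I_i}w_x(X_l)^2\le V(x)\,\theta^{2G_{ij}}.$$

The following bound involves no logarithm and no assumption on the design.

**LEMMA 4.4.** *Let $A<\infty$ and $0<\eta<1$. Let $(X_i,\varepsilon_i)$, $i\le N$, be i.i.d., where $X_i$ has an arbitrary law $\mu$, $E(\varepsilon_i\mid X_i)=0$, and $E(\varepsilon_i^8\mid X_i)$ is bounded. For polynomials $p$ of degree at most $v$ put $g_p=[p]-m$, and let*

$$\Delta=\sup_p\Big\{\Big|\sum g_p^2(X_i)-N\!\int g_p^2\,d\mu\Big|+\Big|\sum\varepsilon_ig_p(X_i)\Big|-\eta N\!\int g_p^2\,d\mu\Big\}.$$

*Then $P(\Delta>t)\le C_\eta t^{-4}$, where $C_\eta$ does not depend on $N$ or $\mu$.*

Finally, put $D_n(k)=nT_n(k)-\sum\varepsilon_i^2-nL_n(k)$.

**LEMMA 4.5.** *Under the assumptions of Theorem 3.3 there is $c_1>0$ with the following property. For every $\eta>0$ there are $\ell_0$, $k_0$ and $C$ such that:*

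(i) *For $k_0\le k\le n/\ell_0$, with probability at least $1-Ck^{-5/4}$,*

$$|D_n(k)|\le\eta\,nL_n(k)\quad\text{and}\quad nL_n(k)\ge c_1k.$$

(ii) *For each fixed $k$, $|D_n(k)|\le\eta\,nL_n(k)+O_p(1)$.*

*Here $\ell_0$ depends only on $\eta$ and the quantities listed in Theorem 3.3.*

We use the following form of the theorem of Shadrin (2001), due to Passenbrunner and Shadrin (2014).

**THEOREM 4.6.** *Let $\{B_i\}$ be the B-spline basis, with sum one, of the splines of degree $q-1$ on a compact interval with arbitrary knots. The inverse $(a_{ij})$ of the matrix $(\int B_iB_j\,dx)$ satisfies $|a_{ij}|\le C\lambda^{|i-j|}/|\operatorname{supp}B_i|$, where $C$ and $\lambda<1$ depend only on $q$.*

We also use the inequalities of Whittle (1960). For independent centered $\varepsilon_i$ with bounded eighth moments,

$$E\Big(\sum a_i\varepsilon_i\Big)^8\le C\Big(\sum a_i^2\Big)^4,\qquad E\Big\{\sum a_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)\Big\}^4\le C\Big(\sum a_{ij}^2\Big)^2.\tag{4.2}$$

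The standard facts about B-splines used below are in de Boor (1978).

## 5. An example

With fixed knots, one usually shows that $L_n(k)$ is uniformly close to a nonrandom function of $k$. The following example shows that quantile knots behave differently. Let $v=0$ and $A=\infty$. Let $X$ be uniform on $[0,1]$, let the errors be standard normal, and let $m(x)=1\{x>x_0\}$ with $x_0=\sqrt2-1$.

**PROPOSITION 5.1.** *In this example $\min_kEL_n(k)\ge cn^{-1/2}$. With $K_n=\lfloor c_0n\rfloor$, however, $L_n(\hat k)=O_p(n^{-2/3})$.*

**PROOF.** Let $N$ count the $X_i\le x_0$, and put $d_k=\min_{0\le j\le k}|N-\lfloor j\ell\rfloor|$. The integrated variance is of exact order $k/n$.

Only the cell containing $x_0$ has a bias. Suppose it has $a$ observations to the left of $x_0$ and $a'$ to the right. Then $\min(a,a')=d_k$, and $\tilde m_k=a'/(a+a')$ on that cell. Taking expected spacings gives

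$$E(nL_n(k)\mid N)\asymp k+d_k\qquad\text{when }n/3\le N\le n/2.$$

The law of $N$ is unimodal with point masses at most $Cn^{-1/2}$. Hence $P(d_k\le u)\le C(u+1)(n^{-1/2}+k/n)$. Considering $k\le\sqrt n$ and $k>\sqrt n$ separately gives the first claim.

Put $Q=n^{1/3}$. By Dirichlet's theorem there is a reduced fraction $j/k$ with $k\le Q$ and $|N/n-j/k|\le1/(kQ)$. We bound the probability that $k\le\delta Q$ while $|N/n-x_0|\le Mn^{-1/2}$.

We always have $|x_0-j/k|\ge ck^{-2}$. For small $\delta$, the event therefore forces $k^2\ge c\sqrt n/M$ and $|x_0-j/k|\le2Mn^{-1/2}$. Fractions with denominators in $(u,2u]$ are at least $(2u)^{-2}$ apart, so at most $CMu^2n^{-1/2}$ of them qualify. Each contributes probability at most $C\sqrt n/(uQ)$. Summing over dyadic $u\le\delta Q$ gives $CM\delta$.

Take $M$ large and then $\delta$ small. With probability close to one, $k>\delta Q$, and then $k+d_k\le3n^{1/3}/\delta$. This $k$ is a function of $N$, so the minimal loss is $O_p(n^{-2/3})$. Now apply Theorem 3.3. □

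## 6. Proofs of the results on the risk

**PROOF OF LEMMA 4.1.** The case $v=0$ is trivial. Condition on the knots and rescale $I_j$ to $[0,1]$. Consider a group of $2v+2$ observations in the cell. Fix one of them, $y_0$, choosing the knot if it belongs to the group. The others are independent, with densities at most $B/b$.

Use the Leja ordering: with $\omega_a(x)=\prod_{i<a}(x-y_i)$, let $y_a$ maximize $|\omega_a|$ over the group. The numbers $\pi_a=|\omega_a(y_a)|$ are nonincreasing. If $p=\sum_{a\le v}c_a\omega_a$ is bounded by 1 on the group, induction gives $|c_a|\pi_a\le2^a$. Hence $\sup|p|\le2^{v+1}/\pi_v$.

If $\pi_v\le u$, then for some choice of $y_1,\dots,y_{v-1}$ the remaining $v+2$ points lie in $\{x\in[0,1]:|\omega_v(x)|\le u\}$. Let $z$ be the length of this set. The set contains a point at distance at least $z/(4v)$ from each of $y_0,\dots,y_{v-1}$. If $y_i$ is the nearest of these to that point, then

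$$u\ge cz\prod_{i'\ne i}\max(z,|y_i-y_{i'}|).$$

Put $s=2+v^{-2}$ and $\alpha=1-1/v$, so that $sv-(v-1)\alpha=v+2$. Raising the last inequality to the power $s$ gives

$$z^{v+2}\le Cu^s\sum_i\prod_{i'\ne i}|y_i-y_{i'}|^{-\alpha}.$$

The sum is integrable in $y_1,\dots,y_{v-1}$, uniformly in $y_0$. Therefore $P(\pi_v\le u)\le Cu^s$.

Now form $G\ge\max(1,c\ell)$ disjoint groups. They are independent, and each satisfies $\sup p^2\le t\sum_{\rm group}p(X_i)^2$ for all $p$, except with probability $Ct^{-s/2}$. If $R_j>2\ell t/G$, at least half of the groups fail. This has probability at most $(Ct^{-s/2})^{\lceil G/2\rceil}$. □

**PROOF OF LEMMA 4.2.** The knots alone give every moment of $V_j$ of order below one, which just fails to suffice. We show that the loss of stability is usually confined to one direction, and that one further observation controls this direction.

Multiply the $x$-axis by $n$. A *gap* is a distance between adjacent knots. A *run* $\rho$ is a set of at most $q$ consecutive knots. Let $\Pi_\rho$ be the product of its gaps, and $s[\rho]$ the divided difference of $s$ on it. If $|s|\le1$ at the knots, then $|s[\rho]|\le q/\Pi_\rho$.

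Each gap is comparable to $n\Gamma_i/\Sigma$, where $\Gamma_i$ has shape at least 2. Cell lengths have bounded moments of all orders. By independence and Hölder's inequality, any product $\Pi$ of at most $q$ distinct gaps satisfies

$$E\,\Pi^{-\alpha}\le C_\alpha\qquad\text{for all }0<\alpha<2.\tag{6.1}$$

*Step 1: a bound valid for all knots.* For $s\in\mathcal N_k$, the derivative $s^{(q)}$ is a combination of the B-splines $B_i$ of degree $q-1$ with knots $\zeta_i,\dots,\zeta_{i+q}$, where $1\le i<k-q$. Also

$$\int s^{(q)}B_i\,dx=(q-1)!\,\{s[\zeta_{i+1},\dots,\zeta_{i+q}]-s[\zeta_i,\dots,\zeta_{i+q-1}]\}.$$

The bound of Theorem 4.6 holds for the Gram matrix of these $B_i$. To see this, apply the theorem on $[-y,y]$ and let $y\to\infty$. The remaining B-splines have supports whose lengths tend to infinity. By the $L^2$ stability of the B-spline basis, the inverse of their Gram block tends to zero, and the Schur complement formula gives the claim.

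Choose a run of $q$ knots nearest to $I_j$, and let $J$ be the smallest interval containing it and $I_j$. Let $p$ be the Newton interpolant of $s$ on this run. By Rolle's theorem, $\sup_J|s-p|\le|J|^{q-1}\int_J|s^{(q)}|$. Combining these facts,

$$\sup_{I_j}|s|\le CU\sum_\rho\lambda^{d(\rho)}|s[\rho]|,\qquad U=(1+|J|)^{q-1},\tag{6.2}$$

where $d(\rho)$ counts the cells between $\rho$ and $I_j$.

Let $\mathcal E$ be the event that some $s\in\mathcal N_k$ is bounded by 1 at all observations and has $\sup_{I_j}|s|\ge t$. It suffices to show that $P(\mathcal E)\le Ct^{-2-\kappa}$ for large $t$, where

$$\delta_a=(8q)^{-a},\qquad\kappa=\delta_q/v.$$

By (6.2), $\mathcal E$ is contained in the event $\mathcal E_0=\{U\sum_\rho\lambda^{d(\rho)}/\Pi_\rho\ge ct\}$, which depends only on the knots. By (6.1), $P(\mathcal E_0)\le Ct^{-2+\kappa}$.

*Step 2: there is only one unstable direction.* Let the *window* consist of the knots within $C_2\log t$ cells of $I_j$, with $C_2$ large. By (6.1) and Markov's inequality, the following hold except with probability $Ct^{-2-\kappa}$:

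- $U\le t^\kappa$.
- Every product of at most $q$ distinct gaps in the window is at least $t^{-1-\kappa}$.
- The sum of $\lambda^{d(\rho)}/\Pi_\rho$ over runs not contained in the window is at most 1.

Fix such knots. Call a run in the window with $a\ge1$ gaps *tight* if $\Pi_\rho<t^{-1+\delta_a}$. If no run is tight, (6.2) gives $\sup_{I_j}|s|\le Ct^{1-\delta_{q-1}+\kappa}<t$, so $\mathcal E$ does not occur.

Otherwise let $\rho^*$ be a tight run with the smallest number $a$ of gaps. By the second property above, every gap of the window outside $\rho^*$ is at least $t^{-\kappa-\delta_a}\ge t^{-2\delta_a}$.

Let $g\in\mathcal N_k$ be bounded by 2 at the knots and satisfy $g[\rho^*]=0$. Runs in the window with fewer than $a$ gaps are not tight, so they have $|g[\rho]|\le Ct^{1-\delta_{a-1}}$. Every run $\rho\ne\rho^*$ in the window with at least $a$ gaps contains a gap outside $\rho^*$, so its diameter is at least $t^{-2\delta_a}$. The recursion for divided differences now gives

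$$|g[\rho]|\le Ct^{1-\delta_{a-1}+2q\delta_a}=Ct^{1-3\delta_{a-1}/4}$$

throughout the window. By (6.2),

$$\sup_{I_j}|g|\le Ct^{1-\delta_{q-1}}.\tag{6.3}$$

*Step 3: the second observation.* Let $u\in\mathcal N_k$ maximize $u[\rho^*]$ subject to $|u|\le1$ at the knots. It depends only on the knots. On $\mathcal E$, write $s=\beta u+g$ with $g[\rho^*]=0$. Then $|\beta|\le1$, so $g$ satisfies (6.3), and $|\beta|\sup_{I_j}|u|\ge t/2$.

The cell $I_j$ contains an observation $y$ that is not a knot, and $|s(y)|\le1$. Hence

$$|u(y)|\le Ct^{-\delta_{q-1}}\sup_{I_j}|u|.$$

Given the knots, $y$ has law $F_j$, and $u$ is a polynomial of degree at most $v$ on $I_j$. By the Remez inequality, this event has conditional probability at most $Ct^{-\delta_{q-1}/v}=Ct^{-8q\kappa}$. Therefore

$$P(\mathcal E)\le Ct^{-2-\kappa}+Ct^{-8q\kappa}P(\mathcal E_0)\le Ct^{-2-\kappa}.\qquad\square$$

**PROOF OF LEMMA 4.3.** For $\mathcal P_k$, the function $w_x$ vanishes off $I_j$. For the other models we use a cutoff argument of the kind in Douglas, Dupont and Wahlbin (1975).

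Let $J$ be a stable block to the right of $I_j$. Expand $w_x$ in B-splines of degree $v$, and let $s$ consist of the terms that vanish to the left of $J$. Then $s=w_x$ after the first $v$ cells of $J$, so $s$ belongs to the model.

On those first $v$ cells, $s$ involves only B-splines supported in $J$. Their coefficients are at most $C\sup_J|w_x|$, whatever the knots. Stability therefore gives $\sum_Js(X_l)^2\le C\sum_Jw_x(X_l)^2$.

Since $\sum w_x(X_l)s(X_l)=s(x)=0$, the sum of $w_x(X_l)^2$ beyond $J$ is at most $C$ times the sum over $J$. Thus crossing a stable block multiplies the tail sum by at most $C/(1+C)$. The left side is symmetric. □

**PROOF OF THEOREMS 3.1(i) AND 3.2(i).** The fit is unique. For $\mathcal N_k$, the values at the knots determine the spline, and in the other cases each cell has more than $v$ points.

By Lemmas 4.1 and 4.2, $EV_j^{1+\delta}\le C$ for some $\delta>0$. All moments of $k|I_j|$ are bounded. Hence, by (4.1) and Hölder's inequality, the expected integrated variance is at most

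$$B\bar\sigma^2\ell^{-1}\sum_jE(|I_j|V_j)\le C\bar\sigma^2k/n.$$

Next we choose $C_1$ so that stability of the blocks is implied by independent events, each of probability at least $c$.

- If $\ell\ge2v+2$, condition on the knots and require $R_i\le C_1$ for all cells of the block. Lemma 4.1 applies.
- If $2\le\ell<2v+2$, require all $E_i$ of the block in (2.2) to lie in $[1,2]$. After rescaling, its observations lie in a compact set of configurations of distinct points. Keep the last two points of each cell, and assign point number $\max(a,2(a-v)-1)$ to the $a$th B-spline of the block. This satisfies the Schoenberg–Whitney condition, so the values determine the spline on the block. Compactness gives $C_1$.

It follows that, for every $a\ge1$, the $L^a$ norm of $\theta^{G_{ij}}$ decays exponentially in $|i-j|$.

Let $r=q$ or $r=v+1$, respectively, so that the model contains the polynomials of degree less than $r$. Fix $x\in I_j$. In the definition of $\Omega_r$, use the Taylor polynomial at $x$ of a nearly optimal $g$. Since $w_x$ reproduces this polynomial,

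$$|\tilde m_k(x)-m(x)|\le\Omega_r(k)\Big\{1+\sum_l|w_x(X_l)|(1+k|X_l-x|)^r\Big\}.$$

Let $d_{ij}$ be the total length of the cells from $I_i$ to $I_j$. By Lemma 4.3 and the Cauchy–Schwarz inequality, the sum over $l$ is at most

$$(2V_j)^{1/2}\sum_i\theta^{G_{ij}}(1+kd_{ij})^r.$$

The $L^a$ norm of $kd_{ij}$ is at most $C_a(1+|i-j|)$, so the sum over $i$ has bounded moments of all orders. By Hölder's inequality, each cell contributes at most $C\Omega_r(k)^2/k$ to the expected integrated squared bias. □

**PROOF OF THEOREMS 3.1(ii) AND 3.2(ii).** Here the constants may depend on $n$. By (4.1), it suffices to show that $P(\int V\,dF\ge t)\ge c/t$ for large $t$.

For Theorem 3.2, the first cell holds $N\le2v+1$ observations. Let $y=X_{(N)}$ and take $s(x)=(y-x)_+^v$, or $s(x)=(y-x)^v$ if $k=1$. With probability at least $cu^{2v}$, we have $y\ge1/4$ and all $N$ points within $u$ of $y$. Then $\sum s(X_i)^2\le Cu^{2v}$ and $\int s^2\,dF\ge c$, so $\int V\,dF\ge cu^{-2v}$.

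For Theorem 3.1, consider the event that $X_{(2)}-X_{(1)}$ and $X_{(4)}-X_{(3)}$ are at most $u$, while all other spacings of $[0,1]$ exceed $1/(2n+2)$. It has probability at least $cu^2$. The model has dimension $n-1$. So it contains an $s$ with $\int s^2\,dF=1$ that vanishes at all observations except possibly $X_{(2)}$ and $X_{(4)}$.

Every knot borders a long cell, on which all derivatives of $s$ are bounded. Since $s^{(v-1)}$ is continuous and piecewise linear, it is bounded everywhere, and so is $s'$. Thus $\sum s(X_i)^2\le Cu^2$ and $\int V\,dF\ge cu^{-2}$. □

## 7. Proofs of the results on selection

**PROOF OF LEMMA 4.4.** As in Giné and Koltchinskii (2006), we avoid a logarithm by bounding local envelopes. For $u\ge1$ let $\mathcal G_u=\{g_p:N\int g_p^2\,d\mu<u\}$, and let $\Phi\le2A$ be its envelope. We claim that $N\int\Phi^2\,d\mu\le Cu$.

By monotone convergence it suffices to treat finitely many polynomials. Following Auerbach's construction, choose among them $p_0,\dots,p_d$, with $d\le v+1$, spanning a simplex of maximal volume in their affine hull. Every other $p$ is an affine combination of these, with coefficients in $[-1,1]$. Also $|g_p|\ge\min(|p-m|,A-\sup|m|)$. Hence

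$$|g_p|\le\sum_a\min(2A,|p_a-m|)\le C\sum_a|g_{p_a}|,$$

which proves the claim.

The class $\{g_p\}$ is a VC subgraph class whose index depends only on $v$. So $\{g^2:g\in\mathcal G_u\}$ and $\{\varepsilon g:g\in\mathcal G_u\}$ have bounded uniform entropy integrals, relative to the envelopes $2A\Phi$ and $|\varepsilon|\Phi$.

For such a class, the $L^8$ norm of the supremum of the centered sums is at most a constant times the $L^8$ norm of the root sum of squares of the envelope [van der Vaart and Wellner (1996), Theorem 2.14.1]. By Rosenthal's inequality, the latter norm is at most $C\sqrt u$.

If $\Delta>t\ge1$, then for some $u=2^it$ with $i\ge0$, the two suprema over $\mathcal G_u$ add up to more than $\eta u/2$. This has probability at most $C_\eta u^{-4}$. Summing over $i$ finishes the proof. □

**PROOF OF LEMMA 4.5 WHEN $A<\infty$.** We may take $\eta$ small. We choose $\tau$ small given $\eta$, then $\ell_0$ large, and then $k_0$ large. The constants $C$ and $c$ do not depend on these choices or on $f$. Call an event *likely* if it fails with probability $O(k^{-5/4})$, uniformly in $n\ge\ell_0k$.

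For a polynomial $p$ define

$$Q_j(p)=\sum_{X_i\in I_j}g_p^2(X_i),\qquad M_j(p)=N_j\int g_p^2\,dF_j,\qquad Z_j(p)=\sum_{X_i\in I_j}\varepsilon_ig_p(X_i).$$

Let $\hat p_j$ and $\tilde p_j$ be the pieces of $\hat m_k$ and $\tilde m_k$. Put

$$Q=\sum_jQ_j(\hat p_j),\qquad M=\sum_jM_j(\hat p_j),\qquad S=M+k.$$

Let $P_j$ be the projection in $R^n$ onto the polynomials on $I_j$, and let $\mathbf P=\sum P_j$. The range of $H$ lies in that of $\mathbf P$. Define

$$\Delta_j=\|P_j\varepsilon\|^2+\sup_p\{|Q_j(p)-M_j(p)|+|Z_j(p)|-\eta M_j(p)\}_+.$$

Given the knots, the $\Delta_j$ are independent. The observation at the knot adds at most $C(1+|\varepsilon_i|)$ to the supremum. So Lemma 4.4 and (4.2) give tails $C_\eta t^{-4}$. Rosenthal's inequality of order $5/2$ then shows that the following is likely:

$$\sum_j\Delta_j^{4/3}\le C_\eta k.\tag{7.1}$$

*Step 1: the masses of the cells.* It is likely that $|n/\Sigma-1|\le\tau/2$. On this event,

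$$(|nF(I_j)-N_j|-\tau N_j)_+\le(2|\Gamma_j-N_j|-\tau N_j/2)_+.$$

The right sides are independent, and their fourth moments tend to zero as $\ell\to\infty$. So it is likely that their sum is at most $\tau k$. In that case

$$|nL_n(k)-M|\le C\tau S,\tag{7.2}$$

and all but $\tau k$ cells have $nF(I_j)\in[\ell/2,2\ell]$.

*Step 2: regular cells.* Call an interval $J$ *flat* if it is bounded, $F_J$ is within total variation $\tau^2$ of the uniform law on $J$, and the variance of $m$ under $F_J$ is at most $\tau^4$. Apply Lebesgue's differentiation theorem to $f$, $mf$ and $m^2f$. It shows that the union of the nonflat intervals of positive mass at most $4/k$ has $F$-measure at most $\tau$, once $k\ge k_0$. This is the only place where $f$ enters.

For $j<k$ put $J_j=I_j\cup I_{j+1}$ and $\mu_j=\int m\,dF_{J_j}$. Call $j$ *regular* if $J_j$ is flat and both of its cells have $nF(I)\in[\ell/2,2\ell]$. By Step 1, at most $5\tau k$ cells are not regular.

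Let $j$ be regular and let $I$ be either of the two cells. It carries at least one fifth of the mass of $J_j$. So $F_I$ is within $C\tau^2$ of uniform, and $\int(m-\mu_j)^2\,dF_I\le5\tau^4$. By the Remez inequality, $F_I(|p|\ge c\sup_I|p|)\ge1/2$ for every polynomial $p$ of degree at most $v$. With $a=A-\sup|m|$, this has four consequences.

(a) An orthonormal basis $\phi$ of the polynomials in $L^2(F_I)$ is bounded by $C$ on $I$.

(b) The $L^2(F_I)$ projection $p^*$ of $m$ satisfies $\sup_I|p^*-\mu_j|\le\tau/2$.

(c) If $\sup_I|p-\mu_j|\ge a/2$, then $\int g_p^2\,dF_I\ge c$.

(d) The polynomial $p^*$ minimizes $\int g_p^2\,dF_I$. This follows from (b) and (c).

We write $p_j^*$ for the projection on $I_j$.

*Step 3: the observations at the knots.* Since $m$ is only measurable, its values at the knots need a separate argument. Put $W_j=\{x\in J_j:|m(x)-\mu_j|>\tau\}$.

Given the knots of one parity, those of the other parity are independent. Each is a central order statistic of a sample from $F_{J_j}$, so its density with respect to $F_{J_j}$ is at most $C\sqrt\ell$. Thus the conditional probability $\pi_j$ that $\zeta_j\in W_j$ is at most $C\sqrt\ell\,F_{J_j}(W_j)$.

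For regular $j$, properties (b) and (d) give

$$M_j(\hat p_j)+M_{j+1}(\hat p_{j+1})\ge c\tau^2\ell\,F_{J_j}(W_j).$$

Hence $\sum\pi_j\le5\tau k+CM/(\tau^2\sqrt\ell)\le C\tau S$. By Hoeffding's inequality for each parity, it is likely that at most $\sum\pi_j+\tau k$ of the knots lie in their sets $W_j$. Then $\sum_{\rm regular}(m-p_j^*)^2(\zeta_j)\le C\tau S$.

For the other observations in regular cells, apply Bernstein's inequality given the knots. The sum of their values $(m-p_j^*)^2(X_i)$ has mean $M^*=\sum_{\rm regular}M_j(p_j^*)$ and variance at most $CM^*$. It is likely to be within $\tau(M^*+k)$ of its mean. Since $M^*\le M$ by (d),

$$\Big|\sum_{\rm regular}(Q_j-M_j)(p_j^*)\Big|\le C\tau S.\tag{7.3}$$

*Step 4: the exceptional cells.* Call a regular cell *good* if

$$\Big\|N_j^{-1}\sum_{X_i\in I_j}\phi\phi'(X_i)-\mathrm{Id}\Big\|\le\tau,\qquad\Big\|\sum_{X_i\in I_j}\phi(X_i)(m-p_j^*)(X_i)\Big\|\le\tau N_j^{1/2}.$$

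By (a) and Chebyshev's inequality, this fails with conditional probability at most $C/(\tau^2\ell)+C\tau^2\le\tau$. So it is likely that all but $7\tau k$ cells are good.

Let $e=H\varepsilon$. Let $d$ and $g$ be the vectors of values of $[\hat m_k]-m$ and $[\tilde m_k]-m$ at the $X_i$. Note that $g$ depends only on the design. Put $\nu=\sum h_i\sigma^2(X_i)$, so that $ck\le\nu\le Ck$. By (4.2), the following are likely:

$$\begin{gathered}
|\varepsilon'e-\nu|+\Big|\sum h_i\varepsilon_i^2-\nu\Big|\le\tau k,\qquad\|e\|^2\le\|\mathbf P\varepsilon\|^2\le Ck,\\
|\varepsilon'g|+|\varepsilon'\mathbf Pg|\le\tau(\|g\|^2+k).
\end{gathered}\tag{7.4}$$

From now on we work on the intersection of the likely events. Let $\mathcal B$ consist of the cells that are not good, together with those on which $|\hat p_j|$ or $|\tilde p_j|$ exceeds $A$ somewhere.

On a good cell in $\mathcal B$, either $\sup|\hat p_j-\mu_j|\ge a/2$ or $\sup|\hat p_j-\tilde p_j|\ge a/2$. Such a cell contributes at least $c\ell$ to $M+\|e\|^2$. Hence $|\mathcal B|\le C\tau S$. Hölder's inequality and (7.1) give, for small $\tau$,

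$$\sum_{\mathcal B}\Delta_j\le(C\tau S)^{1/4}(C_\eta k)^{3/4}\le\eta^2S.\tag{7.5}$$

*Step 5: the criterion.* For $j\notin\mathcal B$, expand $\hat p_j-p_j^*$ in the basis $\phi$. The definition of a good cell gives

$$|(Q_j-M_j)(\hat p_j)-(Q_j-M_j)(p_j^*)|\le2\tau M_j(\hat p_j)+\tau.$$

For $j\in\mathcal B$, we have $|(Q_j-M_j)(\hat p_j)|\le\eta M_j(\hat p_j)+\Delta_j$. By (d), the same bound holds for $|(Q_j-M_j)(p_j^*)|$ if $j$ is regular. With (7.3) and (7.5),

$$|Q-M|\le C\eta S.\tag{7.6}$$

Clipping is a contraction, so $\|g\|\le\|d\|+\|e\|\le C\sqrt S$. Outside $\mathcal B$ we have $d=g+e$. Therefore

$$\varepsilon'd=\varepsilon'g+\varepsilon'e+\sum_{\mathcal B}\{Z_j(\hat p_j)-Z_j(\tilde p_j)-(P_j\varepsilon)'e\}.$$

The definition of $\Delta_j$ gives $M_j(p)\le2Q_j(p)+2\Delta_j$, and hence $|Z_j(p)|\le2\eta Q_j(p)+2\Delta_j$. By (7.5), $\sum_{\mathcal B}|(P_j\varepsilon)'e|\le\eta\sqrt S\,\|e\|$. Using (7.4), we obtain $|\varepsilon'd-\nu|\le C\eta S$.

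The leverages add up to at most $v+1$ in any cell, and each is at most $C/\ell$ in a good cell. So

$$\sum h_id_i^2\le C|\mathcal B|+CQ/\ell\le C\tau S.$$

By (7.4) and the Cauchy–Schwarz inequality, $|\sum h_i(\varepsilon_i-d_i)^2-\nu|\le C\sqrt\tau S$. Now

$$D_n(k)=Q-nL_n(k)-2\varepsilon'd+2\sum h_i(\varepsilon_i-d_i)^2.\tag{7.7}$$

The two occurrences of $\nu$ cancel, and $|D_n(k)|\le C\eta S$.

*Step 6: the loss is at least of order $k/n$.* By (7.4) and (7.5),

$$(CkQ)^{1/2}\ge\sum_{j\notin\mathcal B}(P_j\varepsilon)'d=(\mathbf P\varepsilon)'(g+e)-\sum_{\mathcal B}(P_j\varepsilon)'(g+e)\ge\nu-C\eta S.$$

If $M\le k$ and $\eta$ is small, this gives $Q\ge ck$, and then $M\ge ck$ by (7.6). So in all cases $S\le CM$, and $S\le CnL_n(k)$ by (7.2). Replacing $\eta$ by $\eta/C$ proves (i).

For fixed $k$ we have $nF(I_j)/N_j\to_P1$, and $|Q-M|+|\varepsilon'd|\le\eta M+\sum\Delta_j$. The last term of (7.7) is $O_p(1)$. This proves (ii). □

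**PROOF OF LEMMA 4.5 WHEN $A=\infty$.** We show that clipping at a suitable finite level changes almost nothing.

By Lemma 4.1, we can fix $C_1$ so that, for large $\ell$,

$$E\{(1+R_i)^6\,1\{R_i>C_1\}\mid\text{knots}\}\le Ce^{-c\ell}.$$

Take $\theta$ from Lemma 4.3, and put

$$z_i=\ell^{-1/2}\|P_i\varepsilon\|+\ell^{-1}\Big|\sum_{X_l\in I_i}\{|\varepsilon_l|-E(|\varepsilon_l|\mid X_l)\}\Big|,$$

$$\xi_i=\theta^{-1}(1+R_i)(1+z_i)\,1\{R_i>C_1\text{ or }z_i>1\}.$$

By (4.2), $E(z_i^8\mid X_1,\dots,X_n)\le C\ell^{-4}$. Given the knots, the $\xi_i$ are therefore independent with $E(1+\xi_i)^6\le1+C\ell^{-4}$.

Let $\Psi_{ju}=\prod_{|i-j|\le u}(1+\xi_i)$. An unstable block contains a cell with $\xi_i\ge\theta^{-1}$. So Lemma 4.3 gives

$$\sup_{I_j}|\hat m_k|\le CR_j^{1/2}\sum_i\theta^{G_{ij}}(1+z_i)\le A_1\Psi_j,\qquad\Psi_j=\sum_{u\ge0}\gamma_u\Psi_{ju}.$$

Here $(\gamma_u)$ is a fixed geometric probability distribution, and $A_1>\sup|m|$ is a constant.

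Clipping at $A_1$ moves the fit on $I_j$ by at most $A_1(\Psi_j-1)$. The average of $|\varepsilon_l|$ over the cell is at most $C\Psi_j$. By Jensen's inequality, clipping therefore changes $nL_n(k)$ and $nT_n(k)$ by at most $C\sum_u\gamma_uU_u$, where

$$U_u=\ell\sum_j\{1+kF(I_j)\}(\Psi_{ju}^2-1).$$

Given the knots, the first and third moments of $\Psi_{ju}^2-1$ are at most $C(u+1)\ell^{-4}e^{Cu/\ell^4}$. For large $\ell$, the conditional mean of $\sum\gamma_uU_u$ is thus at most $Ck\ell^{-3}$. This already gives (ii).

Next split $U_u$ into $2u+1$ sums of conditionally independent terms. By the Marcinkiewicz–Zygmund inequality and the bounded moments of $kF(I_j)$, the deviation of $U_u$ from its conditional mean has $L^3$ norm at most $C(u+1)^2e^{Cu/\ell^4}\sqrt k$. This is summable against $\gamma_u$.

So for $\ell\ge\ell_0$, the change is at most $\eta k$, except with probability $O(k^{-3/2})$. Part (i) now follows from the clipped case, after adjusting $\eta$ and $c_1$. □

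**PROOF OF THEOREM 3.3.** Since $\sum k^{-5/4}<\infty$, Lemma 4.5 shows that, uniformly in $k\le n/\ell_0(\eta)$,

$$|D_n(k)|\le\eta\,nL_n(k)+O_p(1),\qquad c_1k\le nL_n(k)+O_p(1).\tag{7.8}$$

Put $c_0=1/\ell_0(1/2)$, and let $\tilde k$ minimize $L_n$ over $k\le K_n$.

We first show that $L_n(\tilde k)\to_P0$. Choose a continuous $\psi$ on $[0,1]$ such that $\psi\circ F$ is close to $m$ in $L^2(F)$. For fixed $k$, let $s=\sum_j\psi(j/k)B_j$, where $B_j$ is the B-spline of degree $v$ with knots $\zeta_j,\dots,\zeta_{j+v+1}$ and $1\le j\le k-v-2$.

This function lies in all three models and is bounded by $\sup|\psi|$. If $k$ is large, then with probability tending to one it is uniformly close to $\psi\circ F$, except on $2v+2$ cells. Moreover,

$$Q\le\sum(s-m)^2(X_i)+\|H\varepsilon\|^2.$$

For fixed $k$, Lemma 4.4 gives $nL_n(k)\le3Q+O_p(1)$. When $A=\infty$, the same follows from the comparison with clipping just proved. Hence $L_n(\tilde k)\to_P0$.

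Apply (7.8) with $\eta=1/2$, and use $T_n(\hat k)\le T_n(\tilde k)$. This gives $L_n(\hat k)\to_P0$, and then both $\hat k$ and $\tilde k$ are $o_p(n)$. We may therefore apply (7.8) to them with any $\eta\in(0,1)$, obtaining

$$(1-\eta)L_n(\hat k)\le(1+\eta)L_n(\tilde k)+O_p(1/n).$$

This is the first assertion.

Finally, suppose that $m$ is not a piecewise polynomial, and fix $k$. For some $j$ and some $\delta>0$, the function $m$ is not $F$-a.e. a polynomial of degree at most $v$ on the set

$$\{x:(j-1)/k+\delta\le F(x)\le j/k-\delta\}.$$

This set lies in $I_j$ with probability tending to one. The polynomials of degree at most $v$ are closed under convergence in measure, and $|g_p|\ge\min(|p-m|,A-\sup|m|)$. So $L_n(k)$ is bounded away from zero in probability.

Together with the second inequality in (7.8), this gives $nL_n(\tilde k)\to_P\infty$, and (2.1) follows. □
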